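\documentclass[12pt,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\textbf{When the $m$-Set Douglas-Rachford Algorithm Finds a Feasible Point: Skew Forms, Matchings and Matroid Parity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
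\maketitle

\begin{abstract}
The $m$-set Douglas-Rachford (DR) algorithm reflects a point through $m$ sets and averages the result with that point. It solves convex feasibility problems whose solution set has an interior point, but it fails for three lines in the plane. For closed convex sets in $\R^n$ with a common point, we prove that it reduces the distance to their intersection by a uniform factor on each bounded set if and only if the relative interiors meet and an explicit skew-symmetric form is nondegenerate. For polyhedra the same condition characterizes convergence to a solution from every starting point. A consistent system of nonzero linear equations can be ordered so that the algorithm solves it if and only if its rows split into a basis of the row space and non-orthogonal pairs. This extends Xuong's maximum genus theorem from graphs to real matrices. For rational data such an order can be found in polynomial time, whereas for blocks of at most two equations the existence question is NP-complete. When the number of equations minus the rank is even, randomly mixing neighboring equations makes the algorithm succeed almost surely. For generic coefficients with a prescribed sparsity pattern, success does not depend on the order and is decided by maximum matching.
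\end{abstract}

\section{Introduction}

\textbf{Contribution of this paper}. Let $C_1,C_2,\ldots,C_m$ be closed convex subsets of a real Hilbert space $\HH$. We assume throughout that $C:=\bigcap_{i=1}^m C_i\neq\emptyset$. The convex feasibility problem (CFP) asks for a point of $C$. With $R_i$ denoting the reflection in $C_i$, Censor and Mansour \cite{CM} introduced the $m$-set Douglas-Rachford (DR) operator
\begin{equation}
T:=\tfrac12(\Id+V),\qquad V:=R_m\cdots R_2R_1.\label{eq:T}
\end{equation}
We say that the $m$-set-DR algorithm $x^{k+1}=Tx^k$ \emph{solves} the CFP if, from every starting point, its iterates converge to a point of $C$.

Censor and Mansour proved that $\Fix T=C$ when $\inte C\neq\emptyset$. Some assumption is needed, since the algorithm fails for three lines in the plane \cite[Example 2.1]{ABT}. But the interior assumption excludes every problem that contains a linear equation, and Arag\'on Artacho, Censor and Gibali \cite[Remark 3.13]{ACG} suggested that it is too restrictive. We find the condition that replaces it, and we determine when that condition can be arranged.

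\begin{enumerate}
\item \emph{An exact criterion} (Theorem \ref{thm:main} and Corollary \ref{cor:cases}). In $\R^n$, the operator $T$ reduces the distance to $C$ by a uniform factor on each bounded set if and only if $\bigcap_i\ri C_i\neq\emptyset$ and a skew-symmetric form on the linear dependencies among the normals is nondegenerate. For polyhedra, this condition holds if and only if the algorithm solves the CFP. A version holds in Hilbert space under a closedness assumption.

\item \emph{A repair for linear systems} (Theorem \ref{thm:mix}). Consider $m$ consistent equations with nonzero rows and rank $\rho$. If $m-\rho$ is odd, the algorithm fails. If $m-\rho$ is even, it succeeds almost surely once a random multiple of each equation is added to its predecessor. Repeating one equation corrects the parity.

\item \emph{The best order} (Theorems \ref{thm:order} and \ref{thm:hard}). If the equations may only be reordered, the least possible value of $\dim\Fix T-\dim C$ is $m-\rho-2\nu$. Here $\nu$ is the largest number of disjoint non-orthogonal pairs of rows that can be deleted without lowering the rank. For rational data a best order is computable in polynomial time. If each set may consist of two equations, the existence of a successful order is NP-complete.

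\item \emph{General position} (Theorems \ref{thm:generic} and \ref{thm:dense}). For affine sets with generic coefficients and a prescribed sparsity pattern, $\dim\Fix T$ is independent of the order and equals the matching deficiency of an explicit graph. For generic dense coefficients, either one of the projections computed by the algorithm converges to a solution, or there is exactly one spurious direction, forced by parity.
\end{enumerate}

\textbf{The framework}. Firm nonexpansiveness yields convergence to a fixed point but does not tell us whether that point is feasible. A fixed point of $T$ gives a closed polygon whose $i$-th side is normal to $C_i$ at its midpoint. The midpoints depend on the sides through a skew-symmetric operator, and this leads to (i). For affine sets we also express $\rank(\Id-V)$ as the degree of a product in a Clifford algebra. Unlike $V$, this product is linear in each row of the system, which allows us to compare different orders and different coefficients.

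\textbf{Current literature}. For two sets, linear convergence under transversality is proved in \cite{BNP,HL}, and \cite{HL} shows that transversality is necessary for two affine subspaces. Our criterion reduces to transversality when $m=2$. For more sets, the usual response to the three-line example has been to change the algorithm. The cyclic method of \cite{BT} and the string-averaging and block-iterative methods of \cite{CM} use two sets at a time. Operators on $r$ sets are applied cyclically in \cite{ACG} and under more general controls in \cite{BGR}, with interior assumptions to ensure feasibility. Han, Su and Xie \cite{HSX} obtain linear convergence for linear systems by drawing new rows at random in every iteration. Here a single operator (\ref{eq:T}) is iterated.

The closest work on linear systems is that of Shao \cite{Shao} on cyclic reflections. It uses the condition $\Fix V=C$, in an algebraic form called reflection consistency, and notes the parity obstruction. Our skew form is the counterpart, with symmetric and skew exchanged, of the form by which Thomas \cite{Thomas} describes the Maslov index.

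When the matrix is the incidence matrix of a graph, reflections are transpositions, and our ordering theorem is known in the language of topological graph theory. Tsujie and Uchiumi \cite{TU} relate edge orders whose product is a full cycle to one-face embeddings. Xuong \cite{Xuong} determined the maximum genus of a graph, and Furst, Gross and McGeoch \cite{FGM} computed it by matroid parity. The ideas of adding rows in pairs and of selecting the pairs by matroid parity come from these two papers. For a general matrix there is no surface to work with, and the Clifford relation takes its place.

\textbf{Computational implications}. Our results concern whether the algorithm succeeds. We report no experiments and do not claim that it is faster than other projection methods. Mixing is inexpensive and at most doubles the number of nonzero coefficients. It needs only the parity of the rank, and both parities can be tried. The ordering theorem is a structural result, since computing a best order involves more work than solving the system by elimination.

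\textbf{Structure of the paper}. Section \ref{sec:prelim} collects the known results that we use. Section \ref{sec:convex} proves the criterion for convex sets. Section \ref{sec:linear} treats the mixing and ordering of linear equations, and Section \ref{sec:generic} treats affine sets in general position.

\section{Preliminaries}\label{sec:prelim}

We write $P_i$ for the metric projection onto $C_i$, so that $R_i=2P_i-\Id$, and $d(x,E)$ for the distance from $x$ to a set $E$. The normal cone of a convex set $E$ at $p\in E$ is
\[
N_E(p):=\{u\mid\ip{u}{c-p}\leq0\text{ for all }c\in E\}.
\]
We put $\cone E:=\bigcup_{\lambda\geq0}\lambda E$ and denote the polar of a cone $K$ by $K^\circ$.

The following facts are in \cite{BC}. We have $p=P_iy$ if and only if $p\in C_i$ and $y-p\in N_{C_i}(p)$. The operators $R_i$ and $\Id-P_i$ are nonexpansive, and $T$ is firmly nonexpansive. Since $C\subseteq\Fix T$,
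\begin{equation}
\|Tx-z\|^2\leq\|x-z\|^2-\|x-Tx\|^2\qquad(x\in\HH,\ z\in C).\label{eq:fejer}
\end{equation}

We need special cases of Stampacchia's theorem and of the Robinson-Ursescu theorem.

\begin{thm}\label{thm:vi}
\cite[Chapter II]{KS} Let $K$ be a closed convex cone in a Hilbert space, and let $L$ be a bounded linear operator with $\ip{Lu}{u}\geq\lambda\|u\|^2$ for all $u$, where $\lambda>0$. For each vector $\mu$ there is $u\in K$ with $-Lu-\mu\in K^\circ$.
\end{thm}

\begin{thm}\label{thm:ru}
\cite{Robinson} Let $E$ be a closed convex subset of a Hilbert space with $0\in E$, and let $L$ be a bounded linear operator. If $Y:=\cone L(E)$ is a closed linear subspace, then there is $\theta>0$ such that every $y\in Y$ with $\|y\|\leq\theta$ equals $Lc$ for some $c\in E$ with $\|c\|\leq1$.
\end{thm}

The next theorem is Lov\'asz's solution of the linear matroid parity problem.

\begin{thm}\label{thm:lovasz}
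\cite[Chapter 11]{LP} Given finitely many pairs of rational vectors, one can find in polynomial time a largest collection of pairs whose vectors, taken together, are linearly independent.
\end{thm}

The Clifford algebra of $\R^n$ is the associative algebra generated by $\R^n$ subject to
\begin{equation}
ab+ba=2\ip{a}{b}.\label{eq:clifford}
\end{equation}
See \cite[Chapter I, Sections 1--2]{LM}. It has the basis $e_J:=e_{j_1}\cdots e_{j_k}$, where $J=\{j_1<\cdots<j_k\}\subseteq\{1,\ldots,n\}$. We identify it as a vector space with the exterior algebra, so that the product of pairwise orthogonal vectors is their wedge product. The \emph{degree} of a nonzero element is the largest $|J|$ for which $e_J$ has a nonzero coefficient.

Multiplication by a vector is the sum of exterior multiplication and contraction. By induction this gives the Wick expansion
\begin{equation}
a_1a_2\cdots a_m=\sum_{M}\pm\Big(\prod_{\{i,j\}\in M}\ip{a_i}{a_j}\Big)\bigwedge_{k\notin\bigcup M}a_k,\label{eq:wick}
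\end{equation}
where $M$ runs over all collections of disjoint pairs of indices.

For $a\neq0$ let $\sigma_a$ be the reflection in the hyperplane $a^\perp$. A basic property of the Clifford group is that $\sigma_{a_1}\cdots\sigma_{a_m}=\sigma_{b_1}\cdots\sigma_{b_r}$ implies that $a_1\cdots a_m$ is a nonzero real multiple of $b_1\cdots b_r$. We record a classical consequence.

\begin{lem}\label{lem:degree}
Let $C_i=\ker A_i\subseteq\R^n$, where each matrix $A_i$ has linearly independent rows, and let $\omega_i$ be the wedge product of these rows. Then
\[
\rank(\Id-V)=\deg(\omega_1\omega_2\cdots\omega_m).
\]
\end{lem}

\begin{proof}
Orthogonalizing the rows of $A_i$ changes $\omega_i$ by a nonzero factor and writes $R_i$ as a product of commuting hyperplane reflections. So we may assume that each $A_i$ is a single row $a_i$. Let $r:=\rank(\Id-V)=\rank(\Id-V^{-1})$. By the Cartan-Scherk theorem \cite{Scherk}, $V^{-1}=\sigma_{a_1}\cdots\sigma_{a_m}$ is a product $\sigma_{b_1}\cdots\sigma_{b_r}$. The range of $\Id-V^{-1}$ lies in the span of the $b_j$, so these are linearly independent. By (\ref{eq:wick}), $b_1\cdots b_r$ has degree $r$, and $a_1\cdots a_m$ is a nonzero multiple of it.
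\end{proof}

\section{The $m$-set-Douglas-Rachford algorithm for convex sets}\label{sec:convex}

In this section we attach a cone and a skew-symmetric form to an ordered family of sets and use them to characterize convergence.

\subsection{The algorithm}

\noindent\textbf{Algorithm 1. The $m$-Set Douglas-Rachford Scheme.}

\noindent\textbf{Initialization:} Choose any $x^0\in\HH$.

\noindent\textbf{Iterative Step:} Set $x^{k+1}=Tx^k$, with $T$ as in (\ref{eq:T}).\medskip

For $x\in\HH$ put $y_0:=x$ and $y_i:=R_iy_{i-1}$, and define
\[
p_i(x):=P_iy_{i-1},\qquad u_i(x):=y_{i-1}-p_i(x)\in N_{C_i}(p_i(x)).
\]
We call the $p_i(x)$ the \emph{shadows} of $x$, and regard $p(x)$ and $u(x)$ as elements of $\HH^m$. Let
\[
\bC:=C_1\times\cdots\times C_m,\qquad\Delta x:=(x,\ldots,x),\qquad D:=\Delta(\HH).
\]
Define a skew-adjoint operator $S$ on $\HH^m$ by $(Su)_i:=\sum_{j>i}u_j-\sum_{j<i}u_j$.

\begin{defn}
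Let $G:=\cone(\bC-D)$. The \emph{dependency cone} is
\begin{equation}
K:=G^\circ=\Big\{u\in\HH^m\ \Big|\ \sum_{i=1}^mu_i=0,\ u_i\in N_{C_i}(z)\text{ for all }i\Big\},\label{eq:K}
\end{equation}
where $z$ is any point of $C$. The \emph{order form} is
\begin{equation}
\Omega(u,v):=\ip{u}{Sv}=\sum_{i<j}\big(\ip{u_i}{v_j}-\ip{u_j}{v_i}\big).\label{eq:Omega}
\end{equation}
The ordered family $(C_1,\ldots,C_m)$ is \emph{symplectic} if $K$ is a linear subspace and $P_KS:K\to K$ is bijective. The case $K=\{0\}$ is included.
\end{defn}

In finite dimensions, bijectivity means that $\Omega$ is nondegenerate on $K$. Note that $K^\circ$ is the closure of $G$, and that a common translation of the sets changes neither $G$ nor $K$.

\subsection{Convergence proofs}

We have $y_i=x-2\sum_{j\leq i}u_j(x)$. Substituting this into the definitions of $T$ and $p_i$ gives
\begin{equation}
x-Tx=\sum_{i=1}^mu_i(x),\qquad p(x)=\Delta Tx+Su(x).\label{eq:identity}
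\end{equation}
Since $u(x)\in N_{\bC}(p(x))$ and $S$ is skew-adjoint,
\begin{equation}
\ip{u(x)}{c}\leq\ip{u(x)}{p(x)}=\ip{x-Tx}{Tx}\qquad(c\in\bC).\label{eq:support}
\end{equation}
In particular, $u(x)\in K$ whenever $x\in\Fix T$. Reflections do not increase the distance to $C$, so we also have
\begin{equation}
\|u_i(x)\|=d(y_{i-1},C_i)\leq d(x,C).\label{eq:ubound}
\end{equation}

The first lemma goes in the opposite direction. It turns a suitable element of $K$ into a point that is fixed, or nearly fixed, by $T$.

\begin{lem}\label{lem:build}
Assume that $0\in C$. Let $u\in K$ and $g\in G$ satisfy $\|u\|=1$ and $\eta:=\|Su-g\|\leq1$. There is $w\in\HH$ such that, for all sufficiently small $\varepsilon>0$, the point $x=\varepsilon w$ satisfies
\begin{equation}
\sum_{i=1}^m\|u_i(x)-\varepsilon u_i\|\leq3^m\varepsilon\sqrt\eta.\label{eq:close}
\end{equation}
Consequently,
\begin{equation}
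\|x-Tx\|\leq3^m\varepsilon\sqrt\eta,\qquad d(x,C)\geq\varepsilon\big(m^{-1/2}-3^m\sqrt\eta\big).\label{eq:almost}
\end{equation}
\end{lem}

\begin{proof}
Write $g=c-\Delta w$ with $c\in\cone\bC$. Then $\varepsilon c\in\bC$ for small $\varepsilon>0$. The numbers $-\ip{u_i}{c_i}$ are nonnegative, and their sum is $\ip{u}{Su-g}\leq\eta$.

Let $q_i:=P_i(\varepsilon c_i+\varepsilon u_i)$. The projection inequality, tested at $\varepsilon c_i\in C_i$, and the inclusion $u_i\in N_{C_i}(0)$ give
\[
\|q_i-\varepsilon c_i\|^2\leq\varepsilon\ip{u_i}{q_i-\varepsilon c_i}\leq-\varepsilon^2\ip{u_i}{c_i}\leq\varepsilon^2\eta.
\]
Thus $(\Id-P_i)(\varepsilon c_i+\varepsilon u_i)$ lies within $\varepsilon\sqrt\eta$ of $\varepsilon u_i$.

Put $E_i:=\sum_{j\leq i}\|u_j(x)-\varepsilon u_j\|$. Because $\sum_ju_j=0$, we have
\[
w-2\sum_{j<i}u_j=w+(Su)_i+u_i,
\]
and this vector lies within $\eta$ of $c_i+u_i$. Hence $y_{i-1}$ lies within $\varepsilon\eta+2E_{i-1}$ of $\varepsilon c_i+\varepsilon u_i$. The nonexpansiveness of $\Id-P_i$ now yields $E_i\leq3E_{i-1}+2\varepsilon\sqrt\eta$. As $E_0=0$, this proves (\ref{eq:close}). Finally, (\ref{eq:almost}) follows from (\ref{eq:identity}) and (\ref{eq:ubound}), since $\|u_i\|\geq m^{-1/2}$ for some $i$.
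\end{proof}

\begin{lem}\label{lem:cone}
If there is $\eta_0>0$ such that $d(Su,G)\geq\eta_0\|u\|$ for all $u\in K$, then the family is symplectic.
\end{lem}

\begin{proof}
Let $\mu\in K^\circ$ and $0<\lambda<\eta_0$. Theorem \ref{thm:vi} with $L=\lambda\Id-S$ gives $u\in K$ such that $Su-\lambda u-\mu\in K^\circ$. Adding $\mu$ shows that $Su-\lambda u$ belongs to $K^\circ$, the closure of $G$. So $\eta_0\|u\|\leq\lambda\|u\|$, whence $u=0$ and $-\mu\in K^\circ$. Therefore $K^\circ$ and $K$ are linear subspaces.

The hypothesis now says that $\|P_KSu\|\geq\eta_0\|u\|$ on $K$. Thus $P_KS:K\to K$ is injective and has closed range. It is skew-adjoint, so the orthogonal complement of its range is its kernel. Hence it is bijective.
\end{proof}

\begin{thm}\label{thm:main}
\textbf{(The convergence criterion).} Let $C_1,\ldots,C_m\subseteq\HH$ be closed convex sets with $C\neq\emptyset$. Assume that $\HH$ is finite-dimensional or that $G$ is closed. The following are equivalent:
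\begin{enumerate}
\item The family $(C_1,\ldots,C_m)$ is symplectic.
\item For every bounded set $B$ there is $q<1$ such that $d(Tx,C)\leq q\,d(x,C)$ for all $x\in B$.
\item There are $z\in C$, $k\geq1$ and $q<1$ such that $d(T^kx,C)\leq q\,d(x,C)$ for all $x$ in a neighborhood of $z$.
\end{enumerate}
Under these conditions every sequence generated by Algorithm 1 converges strongly, at a linear rate, to a point of $C$. If $\HH$ is finite-dimensional and $G$ is also closed, the conditions are equivalent to:
\begin{enumerate}
\item[(iv)] Algorithm 1 solves the CFP.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Translate so that $0\in C$. The closure of $G$ is $K^\perp$. In finite dimensions a convex set that is dense in a subspace equals that subspace, so $G=K^\perp$ under either assumption. Decompose $\HH^m$ orthogonally as $D\oplus K\oplus Y$, and let $\Pi$ be the projection onto $D^\perp$. Then $\cone\Pi(\bC)=\Pi(G)=Y$. Let $\theta$ be given by Theorem \ref{thm:ru}.

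Let $\|x\|\leq\beta$, so that $Tx$ and all $p_i(x)$ also have norm at most $\beta$. Put $r:=\|x-Tx\|$ and $p:=p(x)$, and decompose $u:=u(x)$ as $u^D+u^K+u^Y$. The constants implicit in $O(\cdot)$ below depend only on $\beta$ and the sets.

By (\ref{eq:identity}), $\|u^D\|\leq r$. If $u^Y\neq0$, choose $c\in\bC$ with $\|c\|\leq1$ and $\Pi c=\theta u^Y/\|u^Y\|$. Then (\ref{eq:support}) gives
\[
\theta\|u^Y\|=\ip{u}{c}-\ip{u^D}{c}\leq(\beta+1)r.
\]
Next, $Su=p-\Delta Tx\in G=K^\perp$, so that
\[
P_KSu^K=-P_KS(u^D+u^Y).
\]
By (i), $P_KS$ has a bounded inverse on $K$. We conclude that $\|u\|=O(r)$.

The vector $\Pi p=\Pi Su$ lies in $Y$ and has norm $\tau=O(r)$. Choose $c'\in\bC$ with $\|c'\|\leq1$ and $\tau\Pi c'=-\theta\Pi p$. The convex combination $(\theta p+\tau c')/(\theta+\tau)$ belongs to $\bC\cap D$, so it equals $\Delta z'$ for some $z'\in C$. Therefore
\[
d(x,C)\leq\|u_1\|+\|p_1-z'\|\leq\|u_1\|+\tau(\beta+1)/\theta\leq\kappa r
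\]
for a constant $\kappa>1$. Inequality (\ref{eq:fejer}) with $z=P_Cx$ gives (ii) with $q=(1-\kappa^{-2})^{1/2}$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Translate so that $z=0$. For $x$ near $0$,
\[
(1-q)\,d(x,C)\leq\|x-T^kx\|\leq k\|x-Tx\|.
\]
For any $u$, $g$ and $\eta$ as in Lemma \ref{lem:build}, this inequality and (\ref{eq:almost}) imply
\[
(1-q)\big(m^{-1/2}-3^m\sqrt\eta\big)\leq k\,3^m\sqrt\eta.
\]
So $\eta$ is bounded away from zero, independently of $u$ and $g$, and Lemma \ref{lem:cone} applies.

Now suppose that (ii) holds. By (\ref{eq:fejer}), the sequence $\{x^k\}$ is bounded and $\|x^\ell-x^k\|\leq2d(x^k,C)$ for $\ell\geq k$. Since $d(x^k,C)\leq q^kd(x^0,C)$, it converges linearly to a point of $C$. In particular, (iv) holds.

(iv)$\Rightarrow$(i). Let $\HH$ be finite-dimensional, let $G$ be closed, and translate so that $0\in C$. If (i) fails, Lemma \ref{lem:cone} and compactness give a unit vector $u\in K$ with $Su\in G$. Lemma \ref{lem:build} with $\eta=0$ then produces a fixed point of $T$ outside $C$, so (iv) fails.
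\end{proof}

\subsection{Special cases}

\begin{cor}\label{cor:cases}
Let $\HH=\R^n$.
\begin{enumerate}
\item The family $(C_1,\ldots,C_m)$ is symplectic if and only if $\bigcap_i\ri C_i\neq\emptyset$ and the family of affine hulls, in the same order, is symplectic.
\item If $\bigcap_i\ri C_i\neq\emptyset$, or if all $C_i$ are polyhedra, then Algorithm 1 solves the CFP if and only if the family is symplectic.
\item If all $C_i$ are half-spaces, then Algorithm 1 solves the CFP if and only if $\inte C\neq\emptyset$.
\end{enumerate}
\end{cor}

\begin{proof}
We use \cite[Sections 6 and 19]{Rock}. The cone $K$ is a subspace if and only if $G$ is, that is, if and only if $0$ belongs to $\ri(\bC-D)=\prod_i\ri C_i-D$. This says that the relative interiors have a common point $z$. At such a point each $C_i$ has the same normal cone as its affine hull, so (i) follows from (\ref{eq:K}). In this case $G$ is closed. It is also closed when $\bC-D$ is a polyhedron containing $0$, which proves (ii). The affine hull of a half-space is $\R^n$, so (iii) follows from (i) and (ii).
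\end{proof}

Thus, for linear inequalities, the assumption of Censor and Mansour is necessary for $\Fix T=C$, whatever the order. In any Hilbert space their assumption gives $G=\HH^m$ and $K=\{0\}$, so Theorem \ref{thm:main} applies.

Algorithm 3 of \cite{CM} averages $T$ with the operators of the shorter families $(C_1,\ldots,C_r)$. These do not increase the convex function $d(\cdot,C)$, so the average inherits property (ii) of Theorem \ref{thm:main}. That algorithm therefore also converges linearly for every symplectic family covered by the theorem.

For $m=2$ the form $\Omega$ vanishes on $K$, and the criterion becomes the transversality condition $K=\{0\}$. For three distinct concurrent lines in the plane, $K$ is one-dimensional and cannot carry a nondegenerate skew form.

The closedness of $G$ cannot be dropped from the equivalence with (iv). Take three discs whose boundaries pass through $0$ with outer normals at angles of $120^\circ$. Then $K$ is a ray, so the family is not symplectic. If a fixed point $x$ had $u(x)\neq0$, strict convexity would force every $p_i(x)$ to be $0$. This contradicts $p_1(x)-p_2(x)=u_1(x)+u_2(x)\neq0$. So $\Fix T=C$, and the algorithm solves this CFP.

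By Corollary \ref{cor:cases}(i), it remains to understand affine sets.

\begin{defn}
The \emph{defect} of an ordered family of affine subspaces of $\R^n$ with a common point is $\delta:=\dim\Fix T-\dim C$.
\end{defn}

\begin{prop}\label{prop:defect}
Let $C_i=\{x\mid A_ix=b_i\}$ have a common point, where $A_i$ has $d_i$ linearly independent rows with wedge product $\omega_i$. Let $\rho:=n-\dim C$.
\begin{enumerate}
\item Algorithm 1 converges linearly to $P_{\Fix T}\,x^0$. If $\delta>0$, the limit is infeasible for almost every $x^0$.
\item $\delta$ is the dimension of the kernel of $\Omega$ restricted to $K$.
\item $\delta=\rho-\deg(\omega_1\cdots\omega_m)$. In particular, $\delta\equiv\sum_id_i-\rho\pmod 2$.
\item $\delta$ is the least number of hyperplanes containing $C$ that must be appended to the family for Algorithm 1 to solve the CFP. They can be chosen among the given equations.
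\end{enumerate}
\end{prop}

\begin{proof}
Translate so that $0\in C$. Then $V$ is orthogonal, and $T$ is a normal matrix whose eigenvalues other than $1$ have modulus less than $1$. This gives (i).

By (\ref{eq:identity}) and (\ref{eq:support}), the linear map $x\mapsto u(x)$ sends $\Fix T$ into $\{u\in K\mid Su\in G\}$. Since $G=K^\perp$, this is the kernel of $\Omega$ on $K$. The map is onto by Lemma \ref{lem:build} with $\eta=0$, and it vanishes exactly on $C$. This gives (ii). Part (iii) follows from Lemma \ref{lem:degree} and (\ref{eq:wick}).

Appending one hyperplane changes $V$ by a matrix of rank one, so it lowers the defect by at most one. Conversely, let $x\in\Fix V\setminus C$ and choose a row $a$ with $\ip{a}{x}\neq0$. If $\sigma_aVy=y$, then $Vy-y=\sigma_ay-y$ is a multiple of $a$ and is orthogonal to $x$, so it vanishes. Hence $\Fix(\sigma_aV)=\Fix V\cap a^\perp$, and the defect drops by one. This proves (iv).
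\end{proof}

For hyperplanes, passing to shadows cannot compensate for a defect of two or more. Indeed, the linear part of each map $p_i$ has a one-dimensional kernel, so $\dim p_i(\Fix T)\geq\dim C+\delta-1$.

\section{Mixing and ordering of linear equations}\label{sec:linear}

In this section we consider a consistent system
\begin{equation}
\ip{a_i}{x}=b_i,\qquad i=1,2,\ldots,m,\label{eq:system}
\end{equation}
with nonzero rows $a_i\in\R^n$ and with matrix $A$ of rank $\rho$. Unless blocks are mentioned, each equation is one set.

By Corollary \ref{cor:cases}, the statements about solving (\ref{eq:system}) remain valid if further closed convex sets are inserted anywhere in the order, provided that some solution of (\ref{eq:system}) is interior to all of them. Such sets contribute only zero components to $K$.

\subsection{The algorithms}

Both schemes prepare the system once and then iterate a fixed operator.\medskip

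\noindent\textbf{Algorithm 2. The Mixed $m$-Set Douglas-Rachford Scheme.}

\noindent\textbf{Initialization:} If $m-\rho$ is odd, append a copy of any equation and increase $m$ by one. Draw $t=(t_1,\ldots,t_{m-1})$ from a distribution with a density. Keep the last equation and replace the others by
\[
\ip{a_i+t_ia_{i+1}}{x}=b_i+t_ib_{i+1},\qquad i=1,2,\ldots,m-1.
\]
Choose any $x^0\in\R^n$.

\noindent\textbf{Iterative Step:} Apply the step of Algorithm 1 to the new equations.\medskip

\begin{defn}
A \emph{pairing} is a collection of disjoint pairs $\{i,j\}$ of distinct indices with $\ip{a_i}{a_j}\neq0$. It is \emph{removable} if the unpaired rows have rank $\rho$. We denote by $\nu$ the largest number of pairs in a removable pairing.
\end{defn}

\noindent\textbf{Algorithm 3. The Ordered $m$-Set Douglas-Rachford Scheme.}

\noindent\textbf{Initialization:}

\noindent(i) Find a removable pairing $M$ with $\nu$ pairs.

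\noindent(ii) While the unpaired rows are linearly dependent, take a minimal dependent set among them, choose two non-orthogonal rows in it, and add this pair to $M$.

\noindent(iii) List the unpaired rows in any order. For each $\{i,j\}\in M$ in turn, append either $(a_i,a_j)$ or $(a_j,a_i)$, whichever gives the current list the larger value of $\rank(\Id-V)$. Break ties arbitrarily, and choose any $x^0\in\R^n$.

\noindent\textbf{Iterative Step:} Apply the step of Algorithm 1 in the resulting order.\medskip

The choice in (ii) is possible because nonzero pairwise orthogonal vectors are linearly independent.

\subsection{Convergence proofs}

\begin{thm}\label{thm:mix}
\textbf{(Mixing).} If $m-\rho$ is odd, then Algorithm 1 solves no system of $m$ nonzero equations that has the same solution set as (\ref{eq:system}). For every consistent system (\ref{eq:system}) and almost every $t$, Algorithm 2 converges linearly to $P_Cx^0$ for all $x^0$.
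\end{thm}

\begin{proof}
The first assertion follows from Proposition \ref{prop:defect}(iii). For the second we may assume that $m-\rho$ is even. Mixing multiplies the system by a unit triangular matrix, so it preserves $C$. Consider the Clifford product
\[
g(t):=(a_1+t_1a_2)(a_2+t_2a_3)\cdots(a_{m-1}+t_{m-1}a_m)\,a_m.
\]
Choose a basis of the row space among the rows. List the remaining indices, whose number is even, as $i_1<k_1<i_2<k_2<\cdots<i_s<k_s$. We compute the coefficient in $g(t)$ of the monomial
\[
\prod_{\ell=1}^s t_{i_\ell}t_{i_\ell+1}\cdots t_{k_\ell-1}.
\]
For $(i,k)=(i_\ell,k_\ell)$, the factors in positions $i,\ldots,k$ contribute
\[
a_{i+1}\cdots a_{k-1}a_ka_k=\|a_k\|^2\,a_{i+1}\cdots a_{k-1}.
\]
Thus $a_i$ and $a_k$ disappear, while the rows between them remain. The whole coefficient is a positive multiple of the product of the basis rows, which has degree $\rho$.

The degree-$\rho$ part of $g(t)$ is therefore a nonzero polynomial in $t$, and it is nonzero for almost every $t$. For such $t$ all mixed rows are nonzero, and the defect is $0$ by Proposition \ref{prop:defect}(iii). Part (i) of that proposition completes the proof.
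\end{proof}

\begin{thm}\label{thm:order}
\textbf{(Ordering).} The least defect over all orders of the equations (\ref{eq:system}) is
\begin{equation}
\delta_{\min}=m-\rho-2\nu.\label{eq:min}
\end{equation}
Algorithm 3 produces an order with this defect, and its initialization takes polynomial time for rational data. In particular, Algorithm 1 solves (\ref{eq:system}) in some order if and only if the rows can be partitioned into a basis of the row space and non-orthogonal pairs.
\end{thm}

\begin{proof}
Take an order with defect $\delta$. The Clifford product of the rows in this order has degree $\rho-\delta$. Some term of that degree in (\ref{eq:wick}) is nonzero. So there is a pairing with $(m-\rho+\delta)/2$ pairs whose $\rho-\delta$ unpaired rows are independent. Complete these rows to a basis with $\delta$ further rows, and discard the pairs that contain one of the latter. At most $\delta$ pairs are discarded, and the remaining pairing is removable. Hence $\nu\geq(m-\rho-\delta)/2$, that is, $\delta\geq m-\rho-2\nu$.

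For the converse, put $\xi:=m-\rho-2\nu$ and follow Algorithm 3. Call the number of unpaired rows minus their rank the nullity. After step (i) the rank is $\rho$ and the nullity is $\xi$. In each pass of step (ii), removing the first chosen row preserves the rank and lowers the nullity by one. Removing the second lowers the rank by at most one and does not raise the nullity. There are thus at most $\xi$ passes, and at the end the unpaired rows are independent and number at least $\rho-\xi$. Their Clifford product has degree at least $\rho-\xi$.

Let $g$ be the Clifford product of the current list in step (iii), and let $\{i,j\}$ be the next pair. By (\ref{eq:clifford}),
\[
g\,a_ia_j+g\,a_ja_i=2\ip{a_i}{a_j}\,g.
\]
Since $\ip{a_i}{a_j}\neq0$, one of the two products on the left has degree at least $\deg g$. By Lemma \ref{lem:degree}, the choice made by the algorithm never lowers the degree. The final order therefore has defect at most $\xi$, which proves (\ref{eq:min}).

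Steps (ii) and (iii) need only polynomially many rank computations on rational matrices of polynomial size. For step (i), let $z_1,\ldots,z_m$ be the rows of a matrix whose columns form a basis of $\ker A^{\mathsf T}$. For a set $J$ of indices, the dependencies among the $a_i$ with $i\notin J$ form a space of dimension $m-\rho-\rank(z_j)_{j\in J}$. So these rows have rank $\rho$ if and only if the $z_j$, $j\in J$, are independent. Apply Theorem \ref{thm:lovasz} to all pairs $(z_i,z_j)$ with $i<j$ and $\ip{a_i}{a_j}\neq0$. An independent collection cannot use an index twice, so the independent collections are exactly the removable pairings.
\end{proof}

\subsection{Special cases and limits of the ordering theorem}

If no two rows are orthogonal, the rows outside a basis can be paired at will. Then $\delta_{\min}$ is $0$ or $1$, according to the parity of $m-\rho$.

Next, let the equations be $x_v=x_w$ for the edges $vw$ of a connected graph. The reflections are transpositions of coordinates, and $\delta+1$ is the number of cycles of their product. The number $\nu$ counts disjoint pairs of adjacent edges whose removal leaves the graph connected. By Xuong's theorem \cite{Xuong} it is the maximum genus of the graph. For two triangles joined by an edge we have $m-\rho=2$ and $\nu=0$. So the parity is correct, and yet every order fails.

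We now show that two closely related questions are computationally hard. Both reductions use the following construction. Let
\begin{equation}
W(s)=\sum_\tau c_\tau\,s_{v(\tau)}\,e_{i(\tau)}e_{j(\tau)}^{\mathsf T}\label{eq:W}
\end{equation}
be an $N\times N$ matrix that depends on signs $s_v\in\{-1,1\}$. The sum is over finitely many \emph{terms} $\tau$, and the $c_\tau$ are nonzero integers. We assume that each sign, each row and each column occurs in some term.

\begin{lem}\label{lem:realize}
Suppose that each sign occurs in at most $k$ terms of (\ref{eq:W}). One can construct in polynomial time a family of linear subspaces, each defined by at most $k$ integer equations, with the following properties. Each order of the family determines a sign vector $s$, every sign vector arises in this way, and the defect of the order is $2\dim\ker W(s)$.
\end{lem}

\begin{proof}
We describe the matrix $A$ through the equations $A^{\mathsf T}t=0$. The coordinates of $t$, which correspond to the rows of $A$, are $\xi_1,\ldots,\xi_N$, $\zeta_1,\ldots,\zeta_N$, and three coordinates $\alpha_\tau,\beta_\tau,\gamma_\tau$ for each term. Each term contributes three columns of $A$, which express
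\begin{equation}
\alpha_\tau-c_\tau\xi_{i(\tau)}=0,\qquad\beta_\tau-\zeta_{j(\tau)}=0,\qquad\alpha_\tau+\beta_\tau+\gamma_\tau=0.\label{eq:columns}
\end{equation}
Each row $\xi_i$ and each row $\zeta_j$ is a block by itself. For each sign $v$ there are three blocks $X_v,Y_v,Z_v$, consisting respectively of the rows $\alpha_\tau$, $\beta_\tau$ and $\gamma_\tau$ with $v(\tau)=v$. The subspaces are the kernels of the blocks.

The rows within a block are nonzero and have disjoint supports. Hence $K$ is identified with $\ker A^{\mathsf T}$: the component of $u$ for a block is the combination of its rows with the coefficients given by $t$. By (\ref{eq:columns}), this space is freely parametrized by $(\xi,\zeta)\in\R^{2N}$.

The form (\ref{eq:Omega}) is a sum of contributions from the columns of $A$. A column that meets just two blocks contributes zero, because the two corresponding components of any element of $K$ are opposite. Write $o(X,Y)=1$ if block $X$ precedes block $Y$, and $o(X,Y)=-1$ otherwise. Omitting subscripts, the third column in (\ref{eq:columns}) contributes
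\[
o(X,Y)(\alpha\beta'-\beta\alpha')+o(Y,Z)(\beta\gamma'-\gamma\beta')+o(Z,X)(\gamma\alpha'-\alpha\gamma').
\]
On $K$ the three expressions in parentheses are equal. Put
\[
s_v:=o(X_v,Y_v)+o(Y_v,Z_v)+o(Z_v,X_v)\in\{-1,1\}.
\]
The triples of blocks are disjoint, so these signs can be prescribed independently. Summing over the terms gives
\[
\Omega\big((\xi,\zeta),(\xi',\zeta')\big)=\ip{\xi}{W(s)\zeta'}-\ip{\xi'}{W(s)\zeta}.
\]
The kernel of this form has dimension $2\dim\ker W(s)$, and Proposition \ref{prop:defect}(ii) applies.
\end{proof}

\begin{thm}\label{thm:hard}
Consider linear subspaces given by rational equations.
\begin{enumerate}
\item For subspaces of codimension at most two, deciding whether Algorithm 1 solves the CFP in some order is NP-complete.
\item For hyperplanes, deciding whether Algorithm 1 solves the CFP in every order is coNP-complete.
\end{enumerate}
\end{thm}

\begin{proof}
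The defect of a given order is computable in polynomial time, which proves membership in NP and coNP, respectively.

(i) We reduce from Set Splitting with sets of size at most three \cite{GJ}. Given triples of elements, with repetitions allowed, one asks for a sign on each element such that no triple has three equal signs. Introduce two signs $s_f$ and $r_f$ for each occurrence $f$ of an element in a triple. Let $f^+$ be the next occurrence of the same element, in a cyclic order.

We take $W$ to be block diagonal. A triple with occurrences $f,f',f''$ contributes the $1\times1$ block
\[
s_f+s_{f'}-2s_{f''},
\]
which vanishes exactly when its three signs are equal. An occurrence $f$ contributes the block
\[
\begin{pmatrix}s_f&t_1&t_2\\-t_1&r_f&t_3\\-t_2&-t_3&r_{f^+}\end{pmatrix},
\]
where $t_1,t_2,t_3$ are new signs used only in this block. Its determinant is
\[
s_fr_fr_{f^+}+s_f+r_f+r_{f^+},
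\]
which is nonzero exactly when $s_f=r_f=r_{f^+}$. These blocks force all occurrences of an element to carry the same sign. Thus $W$ is nonsingular for some choice of signs if and only if the Set Splitting instance has a solution. Every sign occurs in two terms, so Lemma \ref{lem:realize} applies with $k=2$.

(ii) Given positive integers $c_v$, take the $1\times1$ matrix $W(s)=\sum_vc_vs_v$ and apply Lemma \ref{lem:realize} with $k=1$. Some order fails if and only if the $c_v$ can be divided into two groups with equal sums. This is the NP-complete Partition problem \cite{GJ}.
\end{proof}

\section{Affine sets in general position}\label{sec:generic}

The dependence on the order in Section \ref{sec:linear} comes from algebraic coincidences among the coefficients. We show that it disappears for generic coefficients, although sparsity alone can still cause failure.

A \emph{pattern} consists of a finite set of rows, divided into $m$ blocks, and a set $\Sigma_\ell\subseteq\{1,\ldots,n\}$ of allowed columns for each row $\ell$. The coefficients $a_{\ell j}$ with $j\in\Sigma_\ell$ are free, and the others are zero. Block $i$ defines $C_i$, with any consistent right-hand side.

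An \emph{assignment} chooses a column $\varphi(\ell)\in\Sigma_\ell$ for each row, with distinct columns for distinct rows of the same block. We assume that an assignment exists. This says exactly that the rows within each block are independent for almost all coefficients. A column is \emph{even} or \emph{odd} according to the number of rows assigned to it.

We associate a graph $\Gamma$ with the pattern. Its vertices are the rows, the columns, and two vertices $(i,j)^-$ and $(i,j)^+$ for each block $i$ and column $j$. It has three kinds of edges:
\begin{itemize}
\item $(i,j)^-$ is joined to $(i,j)^+$;
\item a row $\ell$ of block $i$ is joined to $(i,j)^-$ for each $j\in\Sigma_\ell$;
\item for each column $j$, the vertices $j,(1,j)^+,\ldots,(m,j)^+$ form a clique.
\end{itemize}

\begin{thm}\label{thm:generic}
Fix a pattern that admits an assignment. For almost all coefficients and every order of the blocks, the following numbers are equal:
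\begin{enumerate}
\item the dimension of $\Fix T$;
\item the least number of even columns of an assignment;
\item the number of vertices missed by a maximum matching of $\Gamma$.
\end{enumerate}
In particular, for almost all coefficients Algorithm 1 solves the system either in every order or in none. Which case occurs can be decided from the pattern in polynomial time.
\end{thm}

\begin{proof}
Let $O(\varphi)$ be the set of odd columns of $\varphi$. Expand each $\omega_i$ in coordinates, and use $e_j^2=1$ and $e_je_k=-e_ke_j$ for $j\neq k$. This gives
\[
\omega_1\cdots\omega_m=\sum_\varphi\pm\Big(\prod_\ell a_{\ell,\varphi(\ell)}\Big)e_{O(\varphi)}.
\]
The order of the blocks affects only the signs. Different assignments give different monomials, so no cancellation occurs at the level of polynomials. For almost all coefficients the degree is therefore $\max_\varphi|O(\varphi)|$, in each of the finitely many orders. By Lemma \ref{lem:degree}, the numbers (i) and (ii) are equal.

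Given an assignment, match each row $\ell$ of block $i$ to $(i,\varphi(\ell))^-$, and match every other $(i,j)^-$ to $(i,j)^+$. Match the remaining vertices $(i,j)^+$ within their cliques, using the vertex $j$ if their number is odd. This matching misses exactly the even columns. Conversely, any matching that covers all vertices other than columns defines an assignment in the same way, and it misses exactly the even columns of that assignment.

Augmenting a matching along an alternating path keeps every covered vertex covered. Hence some maximum matching covers all vertices other than columns, and the numbers (ii) and (iii) are equal.

The number (iii) is computable in polynomial time \cite{Edmonds}. So is the generic value of $\dim C$, which is $n$ minus the size of a maximum matching between the rows and their allowed columns.
\end{proof}

For dense coefficients the answer is explicit, and we can also describe the shadows. Given codimensions $d_1,\ldots,d_m$, define
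\begin{equation}
h_J:=n-\sum_{i\in J}(n-d_i)-\sum_{i\notin J}d_i\label{eq:h}
\end{equation}
for each $J\subseteq\{1,\ldots,m\}$ of even cardinality, including $J=\emptyset$. Only such sets $J$ are used below. Let $\pi\in\{0,1\}$ be the parity of $n+\sum_id_i$. Every $h_J$ has parity $\pi$. Two different even sets differ in at least two indices, so $h_J+h_{J'}\leq0$ for $J\neq J'$. Thus at most one $h_J$ is positive.

\begin{thm}\label{thm:dense}
Let $C_1,\ldots,C_m\subseteq\R^n$ be affine subspaces with a common point, where $C_i$ is defined by $d_i$ equations and $0<d_i<n$. For almost all dense coefficient matrices,
\begin{equation}
\dim\Fix T=\max\{\pi,\ \max_Jh_J\},\label{eq:dense}
\end{equation}
and exactly one of the following cases occurs.
\begin{enumerate}
\item Either $h_\emptyset>0$, or $\pi=0$ and all $h_J\leq0$. Then Algorithm 1 solves the CFP.
\item $h_J>0$ for a nonempty $J$. Then Algorithm 1 does not solve the CFP, but for every $x^0$ and every $j\in J$ the shadows $p_j(x^k)$ converge to the solution.
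\item $\pi=1$ and all $h_J<0$. Then the defect is $1$. For almost every $x^0$, neither the iterates nor any of their $m$ shadow sequences converge to the solution. Appending one suitable equation of the system as an additional set makes Algorithm 1 solve the CFP.
\end{enumerate}
\end{thm}

\begin{proof}
We first prove (\ref{eq:dense}), allowing also $d_i=n$. By Theorem \ref{thm:generic}, $h:=\dim\Fix T$ is the least number of columns with even sum in an $m\times n$ zero-one matrix with row sums $d_1,\ldots,d_m$. Counting the ones gives $h\equiv\pi\pmod2$, so $h\geq\pi$.

The Hamming distances from the columns to the indicator vector $\mathbf 1_J$ add up to $n-h_J$. Every odd column contributes at least $1$ to this sum, so $h\geq h_J$. This proves (\ref{eq:dense}) if $h\leq1$.

Let $h\geq2$ and take an optimal matrix. If two even columns differed in some row, exchanging their entries in that row would make both odd. So in every optimal matrix all even columns coincide. Let their common value be $\mathbf 1_J$. Suppose that an odd column is at distance at least $3$ from $\mathbf 1_J$, and exchange one of its differing entries with the corresponding entry of an even column. The new matrix is again optimal, but it has two different even columns, which is impossible. Hence every odd column is at distance exactly $1$ from $\mathbf 1_J$, and $h=h_J$. This proves (\ref{eq:dense}).

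Translate so that $0\in C$. Generically $\dim C=\max\{0,h_\emptyset\}$, and (i) follows. In the other two cases $h_\emptyset<0$, so $C=\{0\}$.

In case (ii), consider the subspace
\[
\bigcap_{i\in J}C_i^\perp\cap\bigcap_{i\notin J}C_i.
\]
Its dimension is at least $h_J$. On it, $R_i=-\Id$ for $i\in J$ and $R_i=\Id$ otherwise. Since $|J|$ is even, it is contained in $\Fix T$, and by (\ref{eq:dense}) it equals $\Fix T$. Thus $p_j$ vanishes on $\Fix T$ for $j\in J$, and Proposition \ref{prop:defect}(i) gives the assertion.

In case (iii), $\Fix T$ is a line. A fixed point $x$ with $p_1(x)=0$ lies in $C_1^\perp\cap F$, where $F:=\Fix(-R_m\cdots R_2)$. The space $F$ is the fixed space of the family in which $C_1$ is replaced by $\{0\}$. This replacement raises each $h_J$ by at most $n-d_1$. Since $n-d_1\geq1$, formula (\ref{eq:dense}) gives $\dim F\leq n-d_1$ for almost all $C_2,\ldots,C_m$.

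The space $F$ does not depend on $C_1$, and $\dim C_1^\perp=d_1$. So $C_1^\perp\cap F=\{0\}$ for almost all $C_1$. By Fubini's theorem, for almost all coefficients $p_1$ vanishes at no nonzero fixed point. The same argument, applied to the cyclically shifted order that starts with $C_i$ and to its fixed point $R_{i-1}\cdots R_1x$, gives the conclusion for $p_i$. Parts (i) and (iv) of Proposition \ref{prop:defect} complete the proof.
\end{proof}

For $m=2$ we have $h_{\{1,2\}}=-h_\emptyset$, so case (iii) cannot occur. This agrees with the classical convergence of the two-set shadows. The three lines of \cite{ABT} have the dimensions $n=2$ and $d_1=d_2=d_3=1$, which belong to case (iii). Among affine subspaces in general position, the parity behind that example is thus the only reason for which all shadows can fail, and one repeated equation removes it.

\begin{thebibliography}{99}

\bibitem{ABT} F.~J. Arag\'on Artacho, J.~M. Borwein, and M.~K. Tam, \emph{Recent results on Douglas-Rachford methods for combinatorial optimization problems}, Journal of Optimization Theory and Applications \textbf{163} (2014), 1--30.

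\bibitem{ACG} F.~J. Arag\'on Artacho, Y.~Censor, and A.~Gibali, \emph{The cyclic Douglas-Rachford algorithm with $r$-sets-Douglas-Rachford operators}, Optimization Methods and Software \textbf{34} (2019), 875--889.

\bibitem{BGR} K.~Barshad, A.~Gibali, and S.~Reich, \emph{Unrestricted Douglas-Rachford algorithms for solving convex feasibility problems in Hilbert space}, arXiv:2204.00275 (2022).

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{BNP} H.~H. Bauschke, D.~Noll, and H.~M. Phan, \emph{Linear and strong convergence of algorithms involving averaged nonexpansive operators}, Journal of Mathematical Analysis and Applications \textbf{421} (2015), 1--20.

\bibitem{BT} J.~M. Borwein and M.~K. Tam, \emph{A cyclic Douglas-Rachford iteration scheme}, Journal of Optimization Theory and Applications \textbf{160} (2014), 1--29.

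\bibitem{CM} Y.~Censor and R.~Mansour, \emph{New Douglas-Rachford algorithmic structures and their convergence analyses}, SIAM Journal on Optimization \textbf{26} (2016), 474--487.

\bibitem{Edmonds} J.~Edmonds, \emph{Paths, trees, and flowers}, Canadian Journal of Mathematics \textbf{17} (1965), 449--467.

\bibitem{FGM} M.~L. Furst, J.~L. Gross, and L.~A. McGeoch, \emph{Finding a maximum-genus graph imbedding}, Journal of the ACM \textbf{35} (1988), 523--534.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}, W.~H. Freeman, San Francisco, 1979.

\bibitem{HSX} D.~Han, Y.~Su, and J.~Xie, \emph{Randomized Douglas-Rachford methods for linear systems: Improved accuracy and efficiency}, arXiv:2207.04291 (2022, revised 2024).

\bibitem{HL} R.~Hesse and D.~R. Luke, \emph{Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems}, SIAM Journal on Optimization \textbf{23} (2013), 2397--2419.

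\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, New York, 1980.

\bibitem{LM} H.~B. Lawson and M.-L. Michelsohn, \emph{Spin Geometry}, Princeton University Press, Princeton, 1989.

\bibitem{LP} L.~Lov\'asz and M.~D. Plummer, \emph{Matching Theory}, North-Holland, Amsterdam, 1986.

\bibitem{Robinson} S.~M. Robinson, \emph{Regularity and stability for convex multivalued functions}, Mathematics of Operations Research \textbf{1} (1976), 130--143.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{Scherk} P.~Scherk, \emph{On the decomposition of orthogonalities into symmetries}, Proceedings of the American Mathematical Society \textbf{1} (1950), 481--491.

\bibitem{Shao} C.~Shao, \emph{A deterministic Kaczmarz algorithm for solving linear systems}, SIAM Journal on Matrix Analysis and Applications \textbf{44} (2023), 212--239.

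\bibitem{Thomas} T.~Thomas, \emph{The Maslov index as a quadratic space}, Mathematical Research Letters \textbf{13} (2006), 985--999.

\bibitem{TU} S.~Tsujie and R.~Uchiumi, \emph{Upper embeddability of graphs and products of transpositions associated with edges}, arXiv preprint (2022).

\bibitem{Xuong} N.~H. Xuong, \emph{How to determine the maximum genus of a graph}, Journal of Combinatorial Theory, Series B \textbf{26} (1979), 217--225.

\end{thebibliography}

\end{document}
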